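\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The Langevin equation for the resolvent:\\ discreteness of the spectrum and classification of the stationary states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under Dyson's Brownian motion, the trace of the resolvent obeys a Langevin equation of Burgers type. We study this equation for every $\beta>0$, allowing any Nevanlinna function that depends continuously on time. We first prove that the noise forces the spectrum to consist of unit point masses. We then find all stationary solutions, with no assumption on moments, density or translation invariance. They are the mixtures of Sine$_\beta$ processes of density $\rho\geq0$ drifting at a constant speed. In each ergodic stationary state with $\rho>0$ the resolvent on the real axis is Cauchy distributed, which answers a question of Bouchaud and Potters. More generally, a solution defined for all times is either of this type or emerges from a linear, focusing profile in the remote past. We do not classify the focusing solutions.
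\end{abstract}
\maketitle

\section{Introduction}

The Stieltjes transform of a large random matrix can be observed in two ways. On the real axis it keeps fluctuating, with a Cauchy law \cite{AW}. Away from the axis it evolves, under Dyson's Brownian motion \cite{Dyson}, according to a Burgers equation with a weak viscosity and a weak noise. Bouchaud and Potters \cite{BP} discussed both facts, and asked whether the first can be obtained from the stationary states of the second. This is a lot to ask of the equation. It makes sense for any spectral measure and does not mention individual eigenvalues, whereas the Cauchy law is produced by the poles closest to the point of observation.

We show that the answer is yes. In the first part of the paper we prove that the equation creates its own poles: every solution is the Stieltjes transform of a system of particles, which follow Dyson's equation. In the second part we prove a Liouville theorem for solutions defined at all times. It implies that the only ergodic stationary states are the Sine$_\beta$ processes, with an arbitrary density and an arbitrary drift. These two parameters fix the width and the centre of the Cauchy law.

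Sine$_\beta$ has several static characterizations, through the free energy \cite{EHL}, the DLR equations \cite{Assiotis,ChL} and the loop equations \cite{BH,Loop}. All of them express thermal equilibrium, while a stationary state may carry currents. On the dynamical side, the infinite Dyson motion was constructed in \cite{Spohn,Osada,Tsai}. Its equilibrium version is ergodic \cite{AS}, and relaxation is known from initial data whose density is controlled quantitatively \cite{LSY,AL}. The closest result is that of Huang and Zhang \cite{HZ}, who characterized the Airy$_\beta$ line ensemble by the edge version of our equation. They assume that the solution is made of particles and is polynomially close to its limiting profile at a sequence of times. Here we assume neither particles nor a profile.

\section{Every solution of the Langevin equation has a discrete spectrum}

\subsection{The equation}

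Let $\HH$ be the upper half-plane. We write $\eta=\Im z$ throughout. A Nevanlinna function is a holomorphic map $s:\HH\to\HH\cup\RR$, extended by $s(\bar z)=\overline{s(z)}$. It has the form
\begin{equation}\label{nev}
s(z)=a_0+a_1z+\int\Big(\frac1{x-z}-\frac{x}{1+x^2}\Big)\mu(\dd x),\qquad a_0\in\RR,\quad a_1\geq0,\quad \mu\geq0 .
\end{equation}
We use the topology of locally uniform convergence, which implies vague convergence of $\mu$.

Fix $\beta>0$ and put $\gamma=\frac1\beta-\frac12$. A \emph{solution} on a time interval is a continuous adapted process $s_t$ of Nevanlinna functions such that, from any starting time and for all non-real $z,w$,
\begin{equation}\label{langevin}
\dd s_t(z)=\big(s_ts_t'+\gamma s_t''\big)(z)\,\dd t+\dd M_t(z),
\end{equation}
where the $M(z)$ are local martingales with
\begin{equation}\label{noise}
\frac{\dd}{\dd t}\langle M(z),M(w)\rangle_t=\frac2\beta\,\partial_z\partial_w\frac{s_t(z)-s_t(w)}{z-w}=\frac2\beta\int\frac{\mu_t(\dd x)}{(x-z)^2(x-w)^2}.
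\end{equation}
For $\beta=1$ this is the equation of \cite{BP} for $s_t(z)=-g(z/N,t/N)$, with $\sigma=1$. The size $N$ drops out in these units.\footnote{Only the covariance at $z=w$ is written in \cite{BP}. We use the full covariance, with the numerical constant given by It\^o's formula, as in \cite{HZ}. An equation of this type is derived for infinite systems in \cite{AL}.} The basic example is $s_t(z)=\sum_{j=1}^n(x_j-z)^{-1}$, where
\begin{equation}\label{dbm}
\dd x_j=\sqrt{2/\beta}\,\dd B_j+\sum_{k\neq j}\frac{\dd t}{x_j-x_k}.
\end{equation}
C\'epa and L\'epingle \cite{CL} proved that for every $\beta>0$ and every starting point $x_1\leq\dots\leq x_n$, Eq.~\eqref{dbm} has a unique ordered strong solution, whose inverse gaps are locally integrable in time.

From \eqref{nev} one has, for $k\geq1$,
\begin{equation}\label{basic}
|s^{(k)}(z)|\leq k!\,\frac{\Im s(z)}{\eta^k},\qquad \int\frac{\mu(\dd x)}{|x-z|^4}\leq\frac{\Im s(z)}{\eta^3},
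\end{equation}
and therefore
\begin{equation}\label{pick}
|s(\zeta)-s(z)|\leq\frac{2|\zeta-z|}{\eta}\,\Im s(z)\qquad\text{for }|\zeta-z|\leq\eta/2 .
\end{equation}
If we stop when $|s_t(\ii)|$ becomes large, all coefficients of the equation are bounded on compact subsets of $\HH$. By the stochastic Fubini theorem and Cauchy's formula, we may then integrate \eqref{langevin} in $z$, or evaluate it along a moving point. The \emph{drift} of a semimartingale means the time derivative of its finite variation part.

\subsection{From noise to atoms}

\begin{theorem}\label{atoms}
For every solution on an interval of positive length, almost surely, $\mu_t$ is a locally finite sum of unit point masses for all $t$. The points are distinct for almost every $t$.
\end{theorem}

In particular no solution starts from the semi-circle. Konarovskyi, Lehmann and von Renesse \cite{KLR} discovered this phenomenon for Dean's equation \cite{Dean} with a smooth interaction. In our case the interaction is singular, and the viscosity $\gamma$ is negative when $\beta>2$. We use instead an energy estimate for the ``characteristic polynomial'' $p_t(z)=\exp\big(-\int_\ii^z s_t\big)$.

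\begin{proof}
We work on a bounded time interval and stop when $|s_t(\ii)|$ exceeds a fixed level. Let $z=x+\ii\eta$, with $x$ in a compact interval $J$ and $\eta\leq1/2$. Constants do not depend on $\eta$.

\emph{The support is discrete.} The martingale part of $\log p_t(z)$ is $-\int_\ii^zM_t$. Put $k(y)=(y-z)^{-1}-(y-\ii)^{-1}$. By It\^o's formula, the drift of $|p_t(z)|^2$ is $|p|^2$ times
\[
-\Re(s^2+2\gamma s')+\frac2\beta\int\big(\Re k^2+|k|^2\big)\dd\mu+O(1).
\]
Expanding the squares gives $\int k^2\dd\mu=s'+O(1+|s|)$ and $\int|k|^2\dd\mu=\Im s/\eta+O(1+|s|)$. Moreover $2/\beta-2\gamma=1$, $p'=-sp$, and
\[
|p|^2\Re(s^2-s')=\Re(p''\bar p)=\tfrac12\partial_x^2|p|^2-|p'|^2 .
\]
The drift of $|p|^2$ is therefore
\begin{equation}
-\tfrac12\partial_x^2|p|^2+|p'|^2+\frac{2}{\beta\eta}|p|^2\Im s+O\big(|p|^2+|p||p'|\big).
\end{equation}
Both singular terms are positive. Since $\partial_\eta\log|p|=\Im s\geq0$, the function $|p|$ stays bounded as $\eta\downarrow0$. Integrating against a smooth cutoff in $x$ and taking expectations, we find
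\[
\EE\int\dd t\int_J\Big(|p_t'|^2+\frac1\eta|p_t|^2\Im s_t\Big)\dd x\leq C .
\]
By Fatou's lemma, almost surely and for almost every $t$, the inner integral is bounded along some sequence $\eta_l\to0$. Fix such a $t$. The decreasing limit $P(x)=\lim_{\eta\downarrow0}|p(x+\ii\eta)|$ is then H\"older continuous on $J$, with exponent $1/2$.

Let $x_0$ be an interior point of $J$. If $P(x_0)>0$, then $\int\Im s(x+\ii\eta_l)\dd x\to0$ over a neighbourhood of $x_0$, so $\mu$ vanishes there. If $P(x_0)=0$, then for every $\delta>0$ and for $x$ near $x_0$,
\[
\int_{|y-x_0|<\delta}\log|x-y|\,\mu(\dd y)=\log P(x)+O(1)\leq\tfrac12\log|x-x_0|+O(1).
\]
The average of $\log|x-y|$ over $|x-x_0|<r$ is at least $\log r-1$. Letting $r\to0$ and then $\delta\to0$, we get $\mu(\{x_0\})\geq1/2$. So $\mu_t$ is a locally finite sum of atoms $m_j\delta_{x_j}$.

\emph{The masses equal one.} Let $\chi$ be continuous and supported in $J$, and put $Y_t=\eta^3\int\chi(x)|s_t(x+\ii\eta)|^2\dd x$. From \eqref{nev} and \eqref{basic},
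\[
|s|\leq C/\eta,\qquad |s'|\leq C/\eta^2,\qquad\int_J\Im s\,\dd x\leq C,\qquad\int_J|s|^2\dd x\leq C/\eta .
\]
It follows that $Y$ and its quadratic variation are $O(\eta^2)$, and that its drift
\[
\eta^3\int\chi(x)\Big[2\Re\big(\bar s\,(ss'+\gamma s'')\big)+\frac2\beta\int\frac{\mu(\dd y)}{|y-z|^4}\Big]\dd x
\]
is bounded. At a time when $\mu_t$ is discrete, only the polar parts $m_j/(x_j-z)$ contribute as $\eta\to0$. Since $\int(x-\ii)^{-1}(x+\ii)^{-3}\dd x=-\pi/4$ and $\int(1+x^2)^{-2}\dd x=\pi/2$, the drift tends to
\begin{equation}
-\frac\pi2\sum_j\chi(x_j)\,m_j\,(m_j-1)\Big(m_j+\frac2\beta\Big).
\end{equation}
By dominated convergence, the integral of this expression over any time interval is zero. Using countably many $\chi$, we conclude that all $m_j$ equal $1$, for almost every $t$. Finally, $\mu_t$ is vaguely continuous and the integer-valued measures form a closed set.
\end{proof}

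\subsection{Back to Dyson's equation}

We call the atoms of $\mu_t$, counted with multiplicity, the particles. They may collide when $\beta<1$. To recover their equation of motion we therefore work with symmetric polynomials, as in \cite{GM}. A related reconstruction is carried out at the edge in \cite{HZ}.

\begin{lemma}\label{sde}
As long as no particle touches the ends of a given bounded interval, the ordered particles inside it satisfy
\begin{equation}\label{particles}
\dd x_j=\sqrt{2/\beta}\,\dd B_j+v_j\,\dd t,\qquad v_j=\lim_{z\to x_j}\Big[\frac1{x_j-z}-s_t(z)\Big],
\end{equation}
with independent Brownian motions $B_j$ and locally integrable inverse gaps. Suppose that the support of $\mu_t$ is unbounded on both sides at all times. Then ordered labels $j\in\mathbb Z$ chosen at one time persist, \eqref{particles} holds for all $j$ from then on, and
\begin{equation}\label{rep}
\dd M_t(z)=-\sqrt{2/\beta}\,\sum_j(x_j-z)^{-2}\dd B_j .
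\end{equation}
\end{lemma}

\begin{proof}
Fix rationals $a<a'$, $t_0$ and $\delta>0$, and condition on the number $n$ of particles in $(a,a')$ at time $t_0$. Stop at time $t_0+1$, or when $|s_t(\ii)|\geq1/\delta$, or when a particle is within $\delta$ of $a$ or $a'$. These countably many situations cover every time and every finite set of particles.

Write $s_t=\sum_{j=1}^n(x_j-z)^{-1}-r_t$. The function $r_t$ is holomorphic and bounded near the disc of diameter $[a,a']$. Integrating \eqref{langevin} against a polynomial $f$ around this disc gives
\[
\dd\sum_jf(x_j)=\Big[\frac12\sum_{j\neq k}\frac{f'(x_j)-f'(x_k)}{x_j-x_k}+\frac1\beta\sum_jf''(x_j)+\sum_jr_t(x_j)f'(x_j)\Big]\dd t+\dd M^f,
\]
with $\dd\langle M^f,M^{\tilde f}\rangle=\frac2\beta\sum_jf'(x_j)\tilde f'(x_j)\dd t$. Let $\sum_{k=1}^n\alpha_k(t)\,kx^{k-1}$ be the Hermite interpolant of $r_t$ at the $x_j$. Its coefficients are real and bounded. The Girsanov transformation defined by the martingale $-\frac\beta2\sum_k\int\alpha_k\,\dd M^{x^k}$ removes the term containing $r_t$. After the stopping time, let the particles continue according to \eqref{dbm}, with a fresh noise.

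Every symmetric polynomial of the particles now evolves under the generator of \eqref{dbm}, which lowers its degree by two. Also $\sum x_j^2$ is a multiple of a squared Bessel process, so the particles have Gaussian tails. Their conditional moments, and hence their conditional law given the past, are thus those of the solution of \cite{CL}. So they satisfy \eqref{dbm}. Undoing the Girsanov transformation gives \eqref{particles}.

Labels persist because, near any given time, some real point stays free of particles. By \eqref{noise}, $\dd\langle M(z),M^f\rangle=-\frac2\beta\sum_jf'(x_j)(x_j-z)^{-2}\dd t$. The $x_j$ are distinct at almost every time, so $\dd\langle M(z),B_j\rangle=-\sqrt{2/\beta}\,(x_j-z)^{-2}\dd t$. The difference between the two sides of \eqref{rep} therefore has zero quadratic variation.
\end{proof}

\section{The stationary states are mixtures of Sine$_\beta$ processes}

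\subsection{A Liouville theorem}

The set of solutions is preserved by translations in $t$, by real translations in $z$, and by the boosts and dilations
\begin{equation}\label{sym}
s_t(z)\mapsto s_t(z+bt)+b,\qquad s_t(z)\mapsto\lambda s_{\lambda^2t}(\lambda z),\qquad b\in\RR,\ \lambda>0 .
\end{equation}
Recall that Sine$_\beta$ is the bulk limit of the Gaussian $\beta$-ensemble \cite{VV}. A solution is \emph{stationary} if its law is invariant under time shifts. It can then be defined for all $t\in\RR$.

\begin{theorem}\label{main}
Let $\beta>0$. For each $\kappa=v+\ii\pi\rho\in\HH\cup\RR$ there is a law $P_\kappa$ of a solution on $\RR$, invariant under translations of space and time and ergodic in time, under which
\begin{equation}\label{sine}
s_t(z)=v+\lim_{K\to\infty}\sum_{x\in\Xi_t,\ |x|\leq K}\frac1{x-z}.
\end{equation}
Here $\Xi_t$ is a Sine$_\beta$ process of density $\rho$, empty if $\rho=0$. These laws have the following properties.
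\begin{enumerate}
\item[(a)] For every solution on $\RR$, the limit $\Phi(w)=\lim_{T\to\infty}s_{-T}(Tw)$ exists almost surely for all $w\in\HH$. Either $\Phi$ is a (random) constant $\kappa\in\HH\cup\RR$, or $\Phi(w)=w$ for all $w$.
\item[(b)] Conditionally on $\Phi\equiv\kappa$, the solution has the law $P_\kappa$.
\item[(c)] The stationary solutions are exactly the mixtures of the laws $P_\kappa$.
\item[(d)] Under $P_\kappa$ with $\rho>0$, for every real $x$, the variable $s=s_t(x)$ has the Cauchy density $\rho/\big((s-v)^2+\pi^2\rho^2\big)$.
\end{enumerate}
\end{theorem}

Two remarks are in order. First, part (c) excludes stationary states with finitely many particles (other than none), with an edge, with an unbounded density, or with a crystalline modulation. Second, the case $\Phi(w)=w$, which we call \emph{focusing}, does occur. If $Y_t$ solves the edge equation of \cite{HZ}, then $Y_t(z+t^2/4)+t/2$ solves ours. The Airy$_\beta$ line ensemble thus gives a solution on $\RR$ with a rightmost particle, and it must be focusing.

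The proof begins by following characteristics into the past, which yields the alternative (a) without any a priori estimate. For the use of characteristics in Dyson's motion, see \cite{HL,Bourgade}. For (b) we adopt the strategy of \cite{BEYY,LSY}: two systems driven by the same noise end up differing by a shift, and this shift is a mesoscopic linear statistic. Below, constants depend on $\beta$ and on the exponents that we fix, but not on the solution.

\subsection{Characteristics traced back to the remote past}

Without noise and viscosity, $s_t$ would keep its value $w$ along a straight line of velocity $-w$. We therefore introduce, for a solution on $\RR$, the random set
\begin{equation}
\WW=\{w\in\HH:\ s_{-T}(Tw)\to w\ \text{ as }T\to\infty\}.
\end{equation}
By \eqref{pick}, translations in space and time leave $\WW$ unchanged. The maps \eqref{sym} turn it into $\WW+b$ and $\lambda\WW$. If $\WW$ contains two points, every limit of the normal family $s_{-T}(T\,\cdot)$ is a self-map of $\HH$ with two fixed points, and so is the identity. Hence \emph{$\WW$ is empty, a single point, or all of $\HH$.}

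For every $t$, the set $\WW$ is determined by the path before $t$. Conditioning on $\WW$ thus preserves the martingale problem \eqref{langevin}--\eqref{noise}, which amounts to countably many conditions. We can therefore treat each value of $\WW$ separately.

The quantity $n=\eta\Im s_t(z)$ counts the particles seen from $z$. Fix $\epsilon\in(0,1/2)$ and $A\geq1$. We call $(t,z)$ \emph{$R$-regular} if $n\geq R$ and $|t|,|z|,|s_t(z)|\leq n^A$.

\begin{lemma}\label{char}
For $R$ large, outside an event of probability $e^{-R^\epsilon}$, the following holds. For every $R$-regular point $(t,z)$ there is $w_\infty\in\WW$ with $|s_t(z)-w_\infty|\leq Cn^\epsilon/\eta$.
\end{lemma}

\begin{proof}
Take first a deterministic triple $(t,z,w)\in\RR\times\HH^2$. On the segment $t-2\eta/\Im w\leq u\leq t$, put $\ell_u=z+(t-u)w$ and $D_u=s_u(\ell_u)-w$. Then
\begin{equation}\label{D}
\dd D_u=\big(D_u\,s_u'(\ell_u)+\gamma s_u''(\ell_u)\big)\dd u+\dd M_u(\ell_u).
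\end{equation}
Let $X=\int\mathbf 1_{|D_u|\leq\Im w}\,\dd M_u(\ell_u)$. By \eqref{basic}, the integrals of $|s'|$ and $|s''|$ over the times when $|D_u|\leq\Im w$ are at most $4$ and $8/\eta$, and the quadratic variation of $X$ is at most $C/\eta^2$. For any $L\geq1$ we thus have $\sup|X|\leq L^\epsilon/\eta$, outside an event of probability $C\exp(-cL^{2\epsilon})$.

When this bound holds, we read \eqref{D} as a pathwise integral equation, backwards in time. Suppose that $L$ is large, that $\eta\Im w\geq L$, and that $|D|\leq1/\eta$ at some time of the segment. Gronwall's lemma gives $|D_u|\leq CL^\epsilon/\eta$ at all earlier times of the segment. Indeed this bound is much smaller than $\Im w$, so the indicator in $X$ stays equal to one.

Now let $L\geq R/4$ run over the powers of two. Consider the triples with $L\leq\eta\Im w\leq2L$ and $|t|,|z|,|w|\leq(2L)^{4A}$. They satisfy $\eta,\Im w\geq(2L)^{-4A}$. Choose among them a net of mesh $L^{-B}$, with times rounded upwards, where $B$ is a large constant. The net has at most $L^C$ elements, so the bounds on $X$ hold for all nets outside an event of probability $e^{-R^\epsilon}$. By \eqref{pick}, passing from a triple to its neighbour in the net, and back, costs less than $1/\eta$. We obtain, with $w=s_t(z)$,
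\begin{equation}\label{step}
\big|s_u\big(z+(t-u)w\big)-w\big|\leq Cn^\epsilon/\eta\qquad\text{for }t-\eta/\Im w\leq u\leq t,
\end{equation}
simultaneously for all $(t,z)$ with $n\geq R/2$ and $|t|,|z|,|w|\leq n^{4A}$.

Start from a regular point $(t_0,z_0)=(t,z)$, and define
\[
w_k=s_{t_k}(z_k),\qquad t_{k+1}=t_k-\Im z_k/\Im w_k,\qquad z_{k+1}=z_k+(t_k-t_{k+1})w_k .
\]
Then $\Im z_k=2^k\eta$. As long as $|w_k-w_0|\leq\frac12\Im w_0$, the number $n_k=\Im z_k\Im w_k$ is within a factor two of $2^kn$, and $|t_k|,|z_k|,|w_k|\leq C2^kn^{3A}\leq n_k^{4A}$. So \eqref{step} applies, and $|w_{k+1}-w_k|\leq C2^{-k(1-\epsilon)}n^\epsilon/\eta$. These increments add up to at most $Cn^\epsilon/\eta\ll\Im w_0$. The induction therefore never stops, and $w_k$ converges to some $w_\infty\in\HH$.

At time $-T$, the polygonal line through the points $(t_k,z_k)$ is at $Tw_\infty+o(T)$. Along this line $s$ tends to $w_\infty$, by \eqref{step}. Hence $w_\infty\in\WW$, by \eqref{pick}.
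\end{proof}

\subsection{The empty case}

If $\WW$ is empty there are no regular points, and the gas is very dilute. A dilute gas that has diffused for an infinite time leaves no particle in sight.

\begin{lemma}\label{empty}
If $\WW=\emptyset$ almost surely, then $s_t(z)$ is a real constant, the same for all $t$ and $z$.
\end{lemma}

\begin{proof}
Put $\delta=1/100$. By Lemma \ref{char} with $A=200$, there is a random $y_0\geq2$ such that
\begin{equation}\label{dilute}
y\Im s_t(\ii y)\leq y^\delta\qquad\text{whenever } y\geq y_0\text{ and }|t|,|s_t(\ii y)|\leq y^2 .
\end{equation}
Since $|s_t(\ii y)|=O(y)$ locally uniformly in $t$, we get $|s_t'(\ii y)|\leq y^{\delta-2}$ for large $y$. So $s_t(\ii y)$ has a real limit as $y\to\infty$. The drift and the quadratic variation of $s_t(\ii y)$ tend to zero, so this limit does not depend on $t$. After a boost we may assume that it is zero, and apply \eqref{dilute} to the boosted solution. Integrating $s'$ down from infinity then gives $|s_t(\ii y)|\leq2y^{\delta-1}$ for all $y\geq\max(y_0,|t|^{1/2})$. In particular $s_t(z)=\sum_j(x_j-z)^{-1}$, and the sum converges absolutely.

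Start at time $-T$, and stop if the bound $|s_t(\ii y)|\leq2y^{\delta-1}$ fails for some $y\geq T^2$. As $T\to\infty$, this happens before time $0$ with probability $o(1)$. Until then $[-y,y]$ contains at most $4y^\delta$ particles for every $y\geq T^2$, so
\begin{equation}\label{few}
\sum_j\frac1{|x_j-x|+T}\leq CT^{2\delta-1}\qquad\text{for }|x|\leq2T^2 .
\end{equation}

At time $-T$, choose integers $\xi_\pm\in\pm[T^2,2T^2]$ at distance at least $cT^{2-2\delta}$ from all particles. The positive processes $T\Im s_t(\xi_\pm+\ii T)$ start below $CT^{6\delta-2}$. By \eqref{basic} and \eqref{few}, their drift is at most $CT^{2\delta-2}$ times their value. By the maximal inequality they stay below $1/2$ up to time $0$, with probability $1-o(1)$. No particle then comes within $T$ of $\xi_\pm$.

The $n\leq CT^{2\delta}$ particles between $\xi_-$ and $\xi_+$ thus obey \eqref{dbm} with an extra drift $O(T^{2\delta-1})$, by Lemma \ref{sde} and \eqref{few}. Removing this drift costs a relative entropy $O(nT\cdot T^{4\delta-2})=o(1)$. Their law is therefore within $o(1)$, in total variation, of that of \eqref{dbm}. Under \eqref{dbm}, the centre of mass at time $0$ is Gaussian, of variance $2T/(\beta n)$, and independent of the relative positions. The probability of finding a particle in $[-K,K]$ at time $0$ is thus at most $CKn^{3/2}T^{-1/2}+o(1)$, which tends to zero. So $\mu_0=0$, and the same argument applies at any other time.
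\end{proof}

\subsection{Rigidity and the phase of the spectrum}

We turn to the case where $\WW$ is a single point. By \eqref{sym} we may assume that $\WW=\{\ii\pi\}$ almost surely, and we do so in this subsection and the next.

\begin{lemma}\label{local}
Fix $\epsilon\in(0,1/2)$ and $A\geq1$. For $R$ large, outside an event of probability $e^{-R^\epsilon}$,
\[
|s_t(z)-\ii\pi|\leq C\eta^{\epsilon-1}\qquad\text{whenever }\eta\geq R\text{ and }|t|,|\Re z|\leq\eta^A .
\]
\end{lemma}

\begin{proof}
A point of this region at which $|s_t(z)-\ii\pi|\leq1$ is $R$-regular. By Lemma \ref{char} it satisfies the stated bound, which is stronger. The set of such points is therefore both open and closed in the region. It contains $(-T,\ii\pi T)$ for large $T$, and the region is connected.
\end{proof}

In particular $s_t(\ii y)\to\ii\pi$ for all $t$, almost surely. The support of $\mu_t$ is unbounded on both sides, since otherwise $\Im s_t(x+\ii|x|^{1/2})$ would tend to zero on one side. Given ordered labels, let $N_t(x)=\max\{j:x_j(t)\leq x\}$, and define the \emph{phase}
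\begin{equation}
h_t(z)=\pi N_t(x)+\Im\int_x^zs_t(\zeta)\,\dd\zeta .
\end{equation}
Here $x$ is any real point free of particles, and its choice does not matter. A change of labels adds a multiple of $\pi$ to $h$. Since $s$ and $s'$ are real at $x$, Eqs.~\eqref{langevin} and \eqref{rep} give
\begin{equation}\label{phase}
\dd h_t(z)=\Im\big(\tfrac12s_t^2+\gamma s_t'\big)(z)\,\dd t-\sqrt{2/\beta}\,\sum_j\Im\frac1{x_j-z}\,\dd B_j .
\end{equation}
The quadratic variation grows at the rate $\beta^{-1}(\Im s/\eta-\Re s')$.

From now on $\delta=1/100$ and $T$ is large. We follow the characteristic
\[
z_t=\ii\eta_t,\qquad\eta_t=T^{2\delta}-\pi t,\qquad t\leq0 .
\]
The drift of $h_t(z_t)$ is $\Im\big[\frac12(s_t-\ii\pi)^2+\gamma s_t'\big](z_t)$. We choose the labels at time $-T$ so that $h_{-T}(z_{-T})\in[0,\pi)$.

\begin{lemma}\label{rigid}
With probability $1-o(1)$ as $T\to\infty$, for all $t\in[-T,0]$ and all $j\in\mathbb Z$,
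\begin{equation}\label{good}
|x_j(t)-j|\leq(T+|j|)^\delta,\qquad|s_t(z_t)-\ii\pi|\leq\eta_t^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Use Lemma \ref{local} with $\epsilon=\delta/2$, $A=2/\delta$ and $R=T^{\delta/2}$. The second bound follows at once. At the fixed point $z_{-T}$, the drift in \eqref{phase} is $O(T^{\delta/2-1})$ and the quadratic variation over $[-T,0]$ is $O(1)$. So $\sup_t|h_t(z_{-T})|\leq CT^{\delta/2}$ with probability $1-o(1)$.

For real $x$, put $L=T+|x|$ and $r=L^{\delta/2}$. Integrating $s_t$ along the path $z_{-T}\to4\ii L\to x+4\ii L\to x+\ii r$ gives $|h_t(x+\ii r)-\pi x|\leq CL^{\delta/2}$. For the remaining vertical piece, put $\theta_j=r/(x_j-x)$. Then
\[
h_t(x+\ii r)-\pi N_t(x)=r\Re s_t(x+\ii r)+\sum_j\Big(\arctan\theta_j-\frac{\theta_j}{1+\theta_j^2}\Big).
\]
The $j$-th term has modulus at most $2\theta_j^2/(1+\theta_j^2)$, so the right-hand side has modulus at most $3r|s_t(x+\ii r)|$. Hence $|N_t(x)-x|\leq CL^{\delta/2}$, which implies the first bound.
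\end{proof}

Whenever \eqref{good} holds,
\begin{equation}\label{pv}
s_t(z)=\lim_{K\to\infty}\sum_{|j|\leq K}\frac1{x_j-z}.
\end{equation}
Indeed the two sides differ by an affine function, by \eqref{nev}, and both tend to $\ii\pi$ as $z\to\ii\infty$. The cutoff $|x_j|\leq K$ gives the same limit.

Rigidity still allows the spectrum to be a lattice pinned at a preferred position. The noise accumulated since $t=-\infty$ rules this out.

\begin{lemma}\label{uniform}
The distribution function of $h_{-T}(z_{-T})$ is within $CT^{-1/6}$ of that of the uniform law on $[0,\pi)$.
\end{lemma}

\begin{proof}
For an integer $k\geq1$, the process $\Theta_t=e^{2\ii kh_t(z_t)}$ does not depend on the labels. By Lemma \ref{local} and Cauchy's estimate, outside an event of probability $1/T$,
\[
|s_t(z_t)-\ii\pi|\leq C\eta_t^{-3/4},\qquad|s_t'(z_t)|\leq C\eta_t^{-7/4}\qquad\text{for all }t\leq-T .
\]
Start at a time $-T'<-T$, and stop if these bounds fail. By It\^o's formula, the drift of $\Theta_t$ is $-\frac{2\pi k^2}{\beta\eta_t}\Theta_t+O(k^2\eta_t^{-3/2})$. The bounded process $(\eta_{-T}/\eta_t)^{2k^2/\beta}\,\Theta_t$ therefore has drift $O(k^2\eta_t^{-3/2})$, and its initial value tends to zero as $T'\to\infty$. Hence $|\EE\,\Theta_{-T}|\leq Ck^2T^{-1/2}$. The Erd\H os--Tur\'an inequality bounds the discrepancy by $C\big(K^{-1}+\sum_{k\leq K}kT^{-1/2}\big)$ for every integer $K\geq1$. Take $K=\lceil T^{1/6}\rceil$.
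\end{proof}

\subsection{Two solutions driven by the same noise}\label{coupling}

\begin{proposition}\label{unique}
Any two solutions on $\RR$ with $\WW=\{\ii\pi\}$ have the same law.
\end{proposition}

\begin{proof}
Call them $s$ and $\tilde s$, with particles $x_j$ and $y_j$ and phases $h$ and $\tilde h$. By Lemma \ref{uniform} and the quantile coupling, we can couple $s_{-T}$ and $\tilde s_{-T}$ so that
\[
\Delta_t:=\tilde h_t(z_t)-h_t(z_t)\qquad\text{satisfies}\qquad|\Delta_{-T}|\leq CT^{-1/6}.
\]
After time $-T$ we drive both solutions by the same $B_j$. Precisely, we sample them independently given their initial states and these Brownian motions. As in the Yamada--Watanabe construction, the $B_j$ remain Brownian in the joint filtration. We discard the event that \eqref{good} fails at time $-T$ for either solution, and we stop if it fails later. By Lemma \ref{rigid} this affects an event of probability $o(1)$.

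The noise cancels in $u_j=x_j-y_j$. By \eqref{particles} and \eqref{pv},
\begin{equation}
\dot u_j=\sum_{k\neq j}c_{jk}(u_k-u_j),\qquad c_{jk}=\frac1{(x_j-x_k)(y_j-y_k)}>0 .
\end{equation}
Write $\eta=\eta_t$, $s=s_t(z_t)$ and $g_j=(x_j-z_t)^{-1}$. Then $\Im g_j=\eta|g_j|^2$ and $\sum_j\Im g_j=\Im s\in[3,4]$. By \eqref{good},
\begin{equation}\label{small}
|u_jg_j|\leq CT^{-\delta}\leq1/10 .
\end{equation}
We measure the distance between the solutions by
\[
q_t=\sum_ju_j^2\Im g_j ,
\]
a quadratic version of an observable introduced by Bourgade \cite{Bourgade}.

\emph{The drift of $q$.} Appendix \ref{gaps} justifies the termwise use of It\^o's formula and the rearrangements that follow. We have $g_k-g_j=(x_j-x_k)g_jg_k$ and $2u_j(u_k-u_j)=u_k^2-u_j^2-(u_j-u_k)^2$. Symmetrizing in $j,k$ gives
\begin{align*}
\sum_j2u_j\dot u_j\Im g_j&=-\frac12\sum_{j\neq k}c_{jk}(u_j-u_k)^2\Im(g_j+g_k)+\frac12\sum_{j\neq k}\frac{u_j^2-u_k^2}{y_j-y_k}\Im(g_jg_k),\\
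-\sum_ju_j^2v_j\Im g_j^2&=\sum_ju_j^2\Im\big[g_j^2(s-g_j)\big]-\frac12\sum_{j\neq k}\frac{u_j^2-u_k^2}{x_j-x_k}\Im(g_jg_k).
\end{align*}
The last sums of the two lines combine, because $(y_j-y_k)^{-1}-(x_j-x_k)^{-1}=c_{jk}(u_j-u_k)$. Adding the It\^o correction and the motion of $z_t$, we find that the drift of $q$ equals
\begin{equation}\label{exact}
-\frac12\sum_{j\neq k}c_{jk}(u_j-u_k)^2\Im\big[g_j+g_k-(u_j+u_k)g_jg_k\big]+\sum_ju_j^2\Im\big[(s-\ii\pi)g_j^2+2\gamma g_j^3\big].
\end{equation}
The second sum is at most $C\eta^{-3/2}q$. For the first, \eqref{small} and $|\Im(g_jg_k)|\leq\eta|g_jg_k|(|g_j|+|g_k|)$ give
\[
|(u_j+u_k)\Im(g_jg_k)|\leq\tfrac15\Im(g_j+g_k).
\]
Small gaps therefore only help. Moreover $|x_j-x_k|\leq|g_j|^{-1}+|g_k|^{-1}$, and $|y_j-y_k|$ obeys the same bound with a factor $11/10$. Hence
\[
c_{jk}\Im(g_j+g_k)\geq\frac5{11\eta}\Im g_j\Im g_k .
\]
Put $f=\sum_ju_j\Im g_j$, so that $\sum_{j,k}(u_j-u_k)^2\Im g_j\Im g_k=2(q\Im s-f^2)$. The first term of \eqref{exact} is then at most $-(q\Im s-f^2)/(3\eta)$.

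The quantity $f$ is close to the phase difference. Indeed
\[
\tilde h_t(z)-h_t(z)=\sum_j\int_{y_j}^{x_j}\Im\frac1{\xi-z}\,\dd\xi ,
\]
since both sides have the same boundary values and, by \eqref{pv}, the same gradient. With \eqref{small} and Cauchy--Schwarz, this gives $|\Delta-f|\leq CT^{-\delta}\sqrt q$ and $|\Delta|\leq C\sqrt q$. For large $T$ we conclude that
\begin{equation}\label{dq}
\text{drift of }q\ \leq\ -\frac q{2\eta}+\frac{\Delta^2}\eta .
\end{equation}

\emph{The drift of $\Delta^2$.} At the point $z_t$ we have $|s-\tilde s|\leq C\sum_j|u_j||g_j|^2\leq C\sqrt q/\eta$, and likewise $|s'-\tilde s'|\leq C\sqrt q/\eta^2$. By \eqref{phase} and \eqref{good}, the drift of $\Delta$ is $O(\eta^{-3/2}\sqrt q)$. Its quadratic variation grows at a rate at most $C\sum_ju_j^2|g_j|^4\leq Cq/\eta^3$. Therefore
\begin{equation}\label{dm}
\text{drift of }\Delta^2\ \leq\ C\eta^{-3/2}q .
\end{equation}

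\emph{A supermartingale.} Consider
\[
Z_t=\eta_t^{-1/10}q_t+\Big(1-\frac{10}\pi\eta_t^{-1/10}\Big)\Delta_t^2 .
\]
Both terms are nonnegative for large $T$. By \eqref{dq} and \eqref{dm}, the terms in $\Delta^2$ cancel in the bound on the drift of $Z$, which leaves
\[
\Big[\Big(\frac\pi{10}-\frac12\Big)\eta^{-11/10}+C\eta^{-3/2}\Big]q\leq0 .
\]
Initially $q_{-T}\leq CT^{2\delta}$ by \eqref{good}, so $Z_{-T}\leq CT^{-8/100}$. By the maximal inequality, $\sup_tZ_t\leq T^{-7/100}$ with probability $1-o(1)$.

Fix $t\leq0$. Then $\eta_t\leq2T^{2\delta}$ for large $T$, and
\[
\sum_j\frac{u_j^2}{1+x_j^2}\leq\eta_tq_t\leq\eta_t^{11/10}Z_t\longrightarrow0
\]
in probability. For fixed $z\in\HH$, Eq.~\eqref{pv} and Cauchy--Schwarz give
\[
|s_t(z)-\tilde s_t(z)|^2\leq C_z\Im\tilde s_t(z)\sum_j\frac{u_j^2}{1+x_j^2}.
\]
The law of $\tilde s_t(z)$ does not depend on $T$, so the right-hand side tends to zero in probability. The two solutions thus have the same law on $(-\infty,0]$. The origin of time was arbitrary.
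\end{proof}

\subsection{From Langevin to Cauchy}

\begin{proof}[Proof of Theorem \ref{main}]
If $\WW=\HH$, then $\Phi$ is the identity. If $\WW=\emptyset$, the solution is a real constant, by Lemma \ref{empty}. If $\WW=\{\kappa\}$, then $\Phi\equiv\kappa$, by Lemma \ref{local} and \eqref{sym}. This proves (a).

For real $\kappa$, let $P_\kappa$ be the law of the constant solution. Appendix \ref{exist} gives a solution with $\Phi\equiv\ii\pi$ wh  ose particles at a fixed time form a Sine$_\beta$ process of unit density. Call its law $P_{\ii\pi}$, and define $P_\kappa$ for $\kappa\in\HH$ by \eqref{sym}. Proposition \ref{unique} gives (b). Translations preserve $\WW$, so by uniqueness they preserve $P_\kappa$. Formula \eqref{sine} follows from \eqref{pv}. A time-invariant event coincides almost surely with an event of the remote past. Conditioning on it gives a solution with the same $\WW$, hence with the same law. So $P_\kappa$ is ergodic.

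Mixtures of the $P_\kappa$ are stationary solutions. Conversely, suppose that a stationary solution is focusing with positive probability. This event is time-invariant, so the solution conditioned on it is still stationary. We then have $s_0(\ii T)\to\ii$ and $s_0(2\ii T)\to2\ii$ in probability, which is impossible. Together with (a) and (b), this proves (c).

Part (d) now follows as in Aizenman and Warzel \cite{AW}. For $k>0$, the function $z\mapsto\EE\,e^{\ii ks_t(z)}$ is holomorphic on $\HH$ and invariant under real translations, so it is constant. Sending $z\to\ii\infty$ shows that the constant is $e^{\ii k\kappa}$. By translation invariance, a given real $x$ is almost surely not a particle. Letting $z\to x$ gives
\begin{equation}
\log\EE\,e^{\ii ks_t(x)}=\ii kv-\pi\rho|k| ,
\end{equation}
where negative $k$ are obtained by conjugation. This is the Cauchy law.
\end{proof}

The focusing solutions remain to be classified. One expects them to consist of the Airy and Pearcey ensembles and their deformations. Without noise, the function $p_t$ obeys the backward heat equation up to normalization, and the question is close to one solved by Newman \cite{Newman}. It would also be natural to look for the stationary states of the matrix equation of \cite{BP}, which carries the eigenvectors as well.

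\appendix

\section{Existence of the Sine$_\beta$ solution}\label{exist}

We use two results on the Gaussian $\beta$-ensemble with $n$ points $\lambda_j$, scaled so that the semi-circle has support $[-2,2]$. Both hold for every $\beta>0$.
\begin{itemize}
\item The points $n\lambda_j/\pi$ converge in law to the Sine$_\beta$ process of unit density \cite{VV}.
\item Let $m_{\rm sc}$ be the Stieltjes transform of the semi-circle. For every $k\geq1$, one has $\EE\big|\frac1n\sum_j(\lambda_j-z)^{-1}-m_{\rm sc}(z)\big|^k\leq C_k(n\eta)^{-k}$ for all $z\in\HH$ in a fixed neighbourhood of $0$ \cite{BMP}.
\end{itemize}

Start \eqref{dbm} at time $-t_n=-n/\pi^2$ with all $n$ particles at the origin, and let $s^{(n)}$ be the corresponding solution of \eqref{langevin}. At time $t$ the particles have the law of the points $\sqrt{n(t+t_n)}\,\lambda_j$. Hence, locally uniformly in $(t,z)$,
\begin{equation}\label{mom}
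\limsup_{n\to\infty}\EE\big|s_t^{(n)}(z)-\ii\pi\big|^k\leq C_k\eta^{-k}.
\end{equation}
By \eqref{langevin} and \eqref{basic}, $\EE|s^{(n)}_t(z)-s^{(n)}_u(z)|^4\leq C|t-u|^2$, again locally uniformly. Cauchy's formula, Kolmogorov's criterion and Montel's theorem give tightness of the processes. The drift and the covariance are continuous functions of $s$ with bounded moments, so any limit is a solution on $\RR$. Its particles at a fixed time form a Sine$_\beta$ process, and $\Phi\equiv\ii\pi$ by \eqref{mom} and part (a) of Theorem \ref{main}.

\section{Small gaps}\label{gaps}

We keep the setting of Section \ref{coupling}, up to the stopping time, and let constants depend on $T$. Fix $j$ and put $\ell=(T+|j|)^\delta$. Comparing $x_l$ with $l$ through \eqref{good}, we see that the particles with $|l-j|>20\ell$ contribute $O(1)$ to $v_k$ whenever $|k-j|\leq6\ell$.

Choose a smooth function $F$ with $0\leq F'\leq1$ and $|F''|\leq C$. Let $F'=1$ on $[j-3\ell,j+3\ell]$, let $F'=0$ outside $[j-4\ell,j+4\ell]$, and let $F=0$ to the right of this interval. The sum $\sum_{k>j}F(x_k)$ is $O(\ell^2)$. Its drift has three parts:
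\begin{itemize}
\item The distant particles and the It\^o correction contribute $O(\ell)$.
\item The nearby pairs with both labels above $j$ contribute divided differences of $F'$, which add up to $O(\ell^2)$.
\item The nearby pairs $l\leq j<k$ contribute nonnegative terms, one of which is $(x_{j+1}-x_j)^{-1}$.
\end{itemize}
Therefore
\begin{equation}
\EE\int\frac{\dd t}{x_{j+1}-x_j}\leq C\ell^2 ,
\end{equation}
and the same holds for the $y_j$. It follows that the time integrals of $|v_j|$, of $|\dot u_j|$, and of
\[
\sum_{0<|k-j|\leq20\ell}\big(|x_j-x_k|^{-1}+|y_j-y_k|^{-1}\big)
\]
have expectation $O(\ell^3)$. Note that $c_{jk}|u_j-u_k|\leq|x_j-x_k|^{-1}+|y_j-y_k|^{-1}$. In the computation of \eqref{exact}, these quantities are multiplied by factors $O\big(\ell^2(1+|j|)^{-2}\big)$. The resulting series converge, because $5\delta<1$.

For the other pairs, $|x_j-x_k|$ and $|y_j-y_k|$ are at least $|j-k|/2$. The terms that we rearranged are then bounded by
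\[
C(1+|j|+|k|)^{2\delta}\Big[\frac1{(1+|j|)^2|j-k|^2}+\frac1{(1+|j|)(1+|k|)|j-k|}\Big],
\]
which is summable. The martingale parts converge in $L^2$. The only conditionally convergent series is $\sum_kg_k=s$, and it is summed first, at fixed $j$, as in \eqref{pv}.

\end{document}
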